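# The Gap-Dependent Cost of Finding an ε-Optimal Arm with Multiple Fidelities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-fidelity bandit, each of $K$ arms can be sampled through several simulators with known costs and known bias bounds. Poiani, Metelli and Restelli (2022) bounded the cost of finding an $\epsilon$-optimal arm by a sum with one term per arm. We determine how far this bound can be improved. We assume unit sub-Gaussian noise, gaps and $\epsilon$ at most one, and risk $\delta\le0.15$. For every vector of gaps, we characterize the optimal expected cost, in the worst case over the biases and the labelling of the arms, up to a factor $O(\log^3K)$ plus a doubly logarithmic term. No relation between costs and bias bounds is needed, and one algorithm serves all gap vectors.

The characterization is not a sum over arms. It balances the cost of searching for a better answer against the cost of certifying the current one. On an explicit two-fidelity family with fixed $\epsilon\in(0,1)$, the optimal cost is
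$$\widetilde\Theta\Big(K^{1-\epsilon/2}\sqrt{\log(1/\delta)}+K^{1-\epsilon}\log(1/\delta)\Big).$$
At constant $\delta$, this is polynomially below the known upper bound and polynomially above what the regime $\delta\to0$ predicts. Enlarging the gaps of this family makes it polynomially harder.

## 1 Introduction

A learner that compares many designs can often choose between accurate, expensive simulations and cheap, biased ones. Poiani, Metelli and Restelli [1] formalized this as multi-fidelity best-arm identification. A sample at fidelity $m$ costs $\lambda_m$ and has bias at most $\xi_m$. They also treated the case in which any $\epsilon$-optimal arm is acceptable, as it is in their planning experiment. Under an assumption linking costs to biases, their Theorem 4 gives the high-probability cost bound
$$\widetilde O\Bigg(\sum_{i=1}^K\ \min_{m:\ \Delta_i\vee\epsilon>4\xi_m}\frac{\lambda_m}{(\Delta_i\vee\epsilon-4\xi_m)^2}\Bigg),\tag{1}$$
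where $\Delta_i$ is the gap of arm $i$ and $\vee$ denotes the maximum. Exact identification has since been solved as $\delta\to0$ [4]. To our knowledge, no lower bound matching (1), or any improvement of it, is known for general gaps.

The difficulty is that constant factors in the accuracy matter. Once the best arm is known, arm $i$ only has to be resolved to accuracy $\Delta_i+\epsilon$. With one fidelity, this saves at most a factor of four over accuracy $\Delta_i\vee\epsilon$. With several, it can decide whether a cheap simulator is usable at all. It may therefore pay to search for an arm far better than the tolerance requires, because that arm is cheaper to certify.

**Contributions and outline.** After defining the problem (Section 2), we quantify this trade-off for gaps and $\epsilon$ at most the noise level.

- We prove a lower bound for every gap vector and every $\delta\le0.15$, in the worst case over biases and labellings (Section 3).
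- We give an algorithm that does not know the gaps and matches the bound up to logarithmic factors, and up to a universal constant as $\delta\to0$ (Section 4).
- We identify the best bound of the form (1), up to logarithms: $4\xi_m$ becomes $2\xi_m$, the assumption on costs is dropped, and $\Delta_i\vee\epsilon$ cannot become $\Delta_i+\epsilon$. We then show that even this bound can be polynomially loose (Section 5).

All proofs are in the appendices.

## 2 Preliminaries

There are $K\ge2$ arms and $M$ fidelities, with known costs $0<\lambda_1\le\dots\le\lambda_M$ and known bias bounds $\xi_1\ge\dots\ge\xi_M=0$. A *model* $\nu$ assigns to arm $i$ and fidelity $m$ a 1-sub-Gaussian distribution $\nu_{i,m}$ whose mean satisfies $|\mu_{i,m}-\mu_{i,M}|\le\xi_m$. The model is *Gaussian* if $\nu_{i,m}=\mathcal N(\mu_{i,m},1)$ for all $i,m$.

We write $\mu_i=\mu_{i,M}$ and $w_m=2\xi_m$. In the analysis, arms are indexed so that $\mu_1\ge\dots\ge\mu_K$. The learner does not know this order, and ties are allowed. The *profile* of $\nu$ is the vector $\Delta$ of gaps $\Delta_i=\mu_1-\mu_i$.

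A possibly randomized algorithm pulls arm–fidelity pairs until a stopping time $\tau$. It pays a total cost $c(\tau)$ and recommends an arm $\hat I$. It is *$(\epsilon,\delta)$-correct* if, on every model, it stops almost surely and $\mathbb P(\mu_{\hat I}<\mu_1-\epsilon)\le\delta$. Since (1) depends on the model only through its profile, the limit to improving it is
$$\mathrm{OPT}(\Delta,\delta)=\inf_{(\epsilon,\delta)\text{-correct algorithms}}\ \ \sup_{\nu\text{ with profile }\Delta}\mathbb E_\nu[c(\tau)].$$
Throughout, $\epsilon\in(0,1]$, and cost bounds are stated for profiles with $\Delta_K\le1$. We set $L=\log(1/\delta)$ and $G=\lceil\log_2K\rceil$.

**Resolution cost.** The cost of confining a mean to an interval of length $x>0$ is governed by
$$\kappa(x)=\min_{m:\ w_m<x}\frac{\lambda_m}{(x-w_m)^2}.$$
We set $\kappa(x)=\infty$ for $x\le0$. Since $\kappa(x)^{-1/2}=\max_m(x-w_m)_+/\sqrt{\lambda_m}$, the function $\kappa$ is a continuous decreasing bijection of $(0,\infty)$. Its inverse is
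$$\omega(s)=\min_m\big(w_m+\sqrt{\lambda_m/s}\big).$$

## 3 Lower Bound

For a rank $j\in[K]$ and a level $b\in\mathbb R$, define
$$S_j(b)=\min_{1\le k<j}\ \frac1k\sum_{i\ge j}\kappa\big((\Delta_i\vee b)-\Delta_k\big),\qquad V_j(b)=\sum_{i>j}\kappa\big(\epsilon+(\Delta_i-b)_+\big),$$
with $S_1(b)=\infty$. For weights $p,q>0$, let
$$H(p,q)=\sup_{j\in[K],\ b\in\mathbb R}\ \min\Big\{p\,S_j(b),\ \ q\,\kappa(b-\Delta_j),\ \ q\,V_j(b)\Big\}.\tag{2}$$

For each pair $(j,b)$, the three terms price the learner's three options.

1. It can **find an arm ranked above $j$**. If it aims at the top $k$ arms, it must screen about a $1/k$ fraction of the others, which costs $S_j(b)$. This needs no high confidence.
2. It can **prove that one of the remaining arms has mean above $\mu_1-b$**. This costs $\kappa(b-\Delta_j)$ per unit of $L$.
3. It can **settle for the guarantee $\mu_1-b$** and prove that no competitor exceeds $\mu_1-b+\epsilon$. This costs $V_j(b)$ per unit of $L$.

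One choice of biases enforces all three prices at once.

**Theorem 1.** *Let $\delta\le0.15$. For every profile $\Delta$ and every algorithm that is $(\epsilon,\delta)$-correct on Gaussian models,*
$$\sup_{\nu\text{ Gaussian with profile }\Delta}\mathbb E_\nu[c(\tau)]\ \ge\ \frac{1}{6000}\,H\Big(\frac1G,\,L\Big).$$

The biases have to meet conflicting requirements. An arm biased upwards is hard to exclude, but it gives the learner a cheap and tight lower bound. An arm biased downwards has the opposite properties. Our construction biases each arm upwards only while it reveals no lower bound above $\mu_1-b$. It then caps the low-fidelity means, so that each dyadic block of top arms is concealed within its own set of decoys.

## 4 A Matching Algorithm

The algorithm uses two subroutines.

**Probes.** For a *level* $s\ge\kappa(2)$, fix a fidelity $m$ that attains $\omega(s)$, and let $\rho(s)=\sqrt{\lambda_m/s}$. A *probe* of arm $i$ at level $s$ with parameter $\beta\ge1$ draws $\lceil72\beta/\rho(s)^2\rceil$ fresh samples at fidelity $m$. It returns the interval of length $\omega(s)$ centred at their average. Its *weight* is $s$.

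**Races.** The algorithm runs in epochs, each with a scale $t$ and levels $s_0=2^{-G}t,\ 2s_0,\ \dots,\ t$. The procedure $\mathrm{Race}(A,B,\beta)$ keeps an index $U_i$, initially $+\infty$, for each arm $i\in A$. It repeats the following steps.

- Select a *leader* $i\in\arg\max_{i\in A}U_i$.
- Stop if this race has already probed the leader at level $t$, or if its total weight is at least $B$.
- Otherwise, probe the leader with parameter $\beta$ at its next level, starting from $s_0$. Replace $U_i$ by the minimum of $U_i$ and the upper end of the new interval.

The race returns its *value* $\max_{i\in A}U_i$. It also returns a *nominee*, which is an arm drawn with probability proportional to the weight that it received in the race.

We use the parameters
$$R=\Big\lceil\log_2\frac{\kappa(\epsilon)}{\kappa(2)}\Big\rceil,\qquad N=(G+2)\big(K(G+1)+1\big),\qquad \beta_0=\log(200N),$$
$$\beta_1=\beta_0+\log\frac{R+1}{\delta},\qquad p=G\beta_0,\qquad q=p+\log\frac{R+1}\delta.\tag{3}$$

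> **Algorithm 1: Race and Certify**
>
> For $r=0,\dots,R-1$, set $t=t_r:=2^{G+r}\kappa(2)$ and do the following.
>
> 1. Run $\mathrm{Race}([K],500t,\beta_1)$. Let $z$ be its value.
> 2. For $h=0,\dots,G-1$, form $A_h$ by keeping each arm independently with probability $2^{-h}$. If $A_h\neq\emptyset$, run $\mathrm{Race}(A_h,500qt/p,\beta_0)$.
> 3. Probe each nominee of lines 1–2 at level $t$ with parameter $\beta_0$.
> 4. Among the probes of lines 1–3, take one with the largest lower end, say of arm $a$ at level $s$. Probe $a$ again at level $s$ with parameter $\beta_1$. Let $\ell$ be the new lower end plus $\rho(s)/3$.
> 5. Run $\mathrm{Race}([K]\setminus\{a\},500t,\beta_1)$. Let $z'$ be its value.
> 6. If $\ell+\epsilon\ge\min\{z,z'\}$, return $a$.
>
> If no epoch returns, probe every arm at level $\kappa(\epsilon)$ with parameter $\beta_1$, and return an arm with the largest upper end.

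Lines 2 and 3 search at low confidence. Only the most useful of their findings can be repeated at high confidence. This keeps the factor $\log(1/\delta)$ off the search term.

**Theorem 2.** *For every $\delta\in(0,1)$, Algorithm 1 is $(\epsilon,\delta)$-correct. On every model with $\Delta_K\le1$,*
$$\mathbb E[c(\tau)]\le C\,H(p,q),$$
*where $C$ is a universal constant and $p,q$ are given by (3). In particular,*
$$p=O(\log^2K),\qquad q=L+O\Big(\log^2K+\log\log\frac{4\lambda_M}{\lambda_1\epsilon}\Big).$$

We have $H(p,q)\le\max\{pG,\,q/L\}\,H(1/G,L)$. For $\delta\le0.15$, the two theorems therefore determine $\mathrm{OPT}(\Delta,\delta)$ within a factor
$$O\Big(\log^3K+\log\log\frac{4\lambda_M}{\lambda_1\epsilon}\Big),$$
which does not depend on the number of fidelities.

The factor becomes a universal constant as $\delta\to0$ with everything else fixed. Indeed, a rank $j$ with $\Delta_j>0$ has $S_j(b)\le K\kappa(\Delta_j)<\infty$, and a rank with $\Delta_j=0$ contributes no more to (2) than $j=1$ does. Hence $H(p,q)/L$ and $H(1/G,L)/L$ both converge to $\sup_b\min\{\kappa(b),V_1(b)\}$.

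## 5 How Far the Known Bound Can Be Improved

We first consider bounds that, like (1), charge each arm according to its own gap.

**Proposition 1 (Optimal charge per arm).**

*(i) On every model with $\Delta_K\le1$, Algorithm 1 has expected cost $O\big(q\sum_{i=1}^K\kappa(\Delta_i\vee\epsilon)\big)$.*

*(ii) For every $d\in[0,1]$ and $\delta\le0.15$, the profile $\Delta=(0,d,\dots,d)$ satisfies*
$$\mathrm{OPT}(\Delta,\delta)\ge\frac{(K-2)\,\kappa(d\vee\epsilon)}{6000\,G}.$$

Part (i) replaces $4\xi_m$ by $2\xi_m$ in (1) and removes Assumption 1 of [1]. Part (ii) shows that, at constant $\delta$, this charge cannot be lowered by more than logarithmic factors at any gap. Further progress requires a bound that couples the arms, as (2) does. The gain from doing so can be polynomial.

**Theorem 3.** *Fix $\epsilon\in(0,1)$. Let $M=2$, $\lambda_1=1/K$, $\lambda_2=1$, $\xi_1=1/2$, and $\Delta_i=\log i/\log K$. For all sufficiently large $K$, uniformly over $\delta\le0.15$,*
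$$\mathrm{OPT}(\Delta,\delta)=\widetilde\Theta\Big(K^{1-\epsilon/2}\sqrt{\log(1/\delta)}+K^{1-\epsilon}\log(1/\delta)\Big),$$
*where $\widetilde\Theta$ hides only powers of $\log K$ and constants depending on $\epsilon$.*

At constant $\delta$, and up to logarithms, this family gives three different rates.

| Quantity | Order |
|---|---|
| Bound (1), and also Proposition 1(i) | $K$ |
| Optimal cost | $K^{1-\epsilon/2}$ |
| Coefficient of $\log(1/\delta)$ as $\delta\to0$ | $K^{1-\epsilon}$ |

It also has three further consequences.

- Any lower bound $C(\nu)\log(1/\delta)$ that is valid for all small $\delta$ has $C(\nu)=\widetilde O(K^{1-\epsilon})$ on this profile. Bounds of that form, such as those for exact identification in [1, 4], thus miss the true cost at constant $\delta$ by a power of $K$, even after maximizing over the biases.
- The optimal cost grows as the *square root* of $\log(1/\delta)$ throughout the range $\log(1/\delta)\le K^\epsilon$.
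- Larger gaps can make the problem harder. Raising every positive gap to $1$ increases the cost at constant $\delta$ to $\Omega(K/\log K)$, by Proposition 1(ii).

These effects need a sharp drop in $\kappa$. If $\kappa(x)\le D\kappa(2x)$ for all $x$, then $V_1(0)\ge D^{-1}\sum_{i\ge2}\kappa(\Delta_i\vee\epsilon)$. The sum over arms is then tight up to $D$, logarithms, and the term of arm 1. A single fidelity gives $D=4$.

## 6 Related Works

**Multi-fidelity identification.** The bandit model is due to Kandasamy et al. [2], and the fixed-confidence problem to Poiani et al. [1]. Wang et al. [3] analyse confidence-bound algorithms for exact identification. Poiani et al. [4] find its optimal cost on each instance as $\delta\to0$. In exact identification the answer is forced, so the choice of which arm to certify does not arise.

Chen and Chen [5] give an $(\epsilon,\delta)$-correct algorithm for two-fidelity minimax trees. Their cost bound is proved for $\epsilon=0$, under a doubling condition on the local costs. De Montbrun and Gerchinovitz [6] prove nearly matching bounds for certified multi-fidelity Lipschitz optimization by deterministic algorithms. Their complexity measure sums the cost function at constant multiples of the gaps, and so is analogous to (1).

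**Finding a good arm.** With one fidelity, the asymptotic theory of $\epsilon$-optimal identification is developed in [7, 8]. Costs that are invisible as $\delta\to0$ were studied by Simchowitz et al. [9], from whom we take symmetrization and the swapping of arms. They also appear in the problem of finding all $\epsilon$-good arms [12].

Katz-Samuels and Jamieson [10] use random subsets of geometrically varying size to find one good arm. Li and Cheung [11] characterize, up to logarithms, the single-fidelity cost of finding an arm above a *known* threshold. Their result is the closest to ours. The term $S_j(b)$ is a multi-fidelity counterpart of their search term, and our Lemma 1 is a relative of their swap inequality. In our problem the threshold is not given. It is set by the cost of excluding the other arms, and the lower bound must also construct the biases.

Our races use optimistic refinement, as in [6]. Drawing a nominee in proportion to effort adapts a recommendation rule of Bubeck et al. [13].

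## 7 Conclusions

We characterized the gap-dependent cost of multi-fidelity $\epsilon$-optimal identification up to logarithmic factors. The characterization is a worst case over the biases, so a model with favourable biases may be cheaper. We have not determined the optimal power of $\log K$. The corresponding question for the order-aware model of [1], in which only the variation of the bias across arms is bounded, is not addressed here.

## A Notation

| Symbol | Meaning |
|---|---|
| $\lambda_m,\ \xi_m,\ w_m$ | Cost, bias bound, and $2\xi_m$ for fidelity $m$ |
| $L,\ G$ | $\log(1/\delta)$ and $\lceil\log_2K\rceil$ |
| $\kappa,\ \omega$ | Resolution cost and its inverse |
| $S_j(b),\ V_j(b),\ H(p,q)$ | Search cost, exclusion cost, and the complexity (2) |
| $T_{i,m}(\cdot)$ | Number of pulls of arm $i$ at fidelity $m$ up to a given time |
| $c_i$ | Total cost spent on arm $i$ up to time $\tau$ |
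| $\mathrm{kl}$ | Kullback–Leibler divergence between Bernoulli laws |
| $\vee,\ \wedge,\ (\cdot)_+$ | Maximum, minimum, positive part |

## B Lower Bound

We include the algorithm's internal randomness in the filtration. Let $\nu,\nu'$ be Gaussian models, $\varsigma$ an almost surely finite stopping time, and $Z\in[0,1]$ an $\mathcal F_\varsigma$-measurable variable. Then
$$\sum_{i,m}\mathbb E_\nu[T_{i,m}(\varsigma)]\,\mathrm{KL}(\nu_{i,m},\nu'_{i,m})\ge\mathrm{kl}(\mathbb E_\nu Z,\mathbb E_{\nu'}Z).\tag{4}$$
For indicators this is Lemma 1 of [14]. The general case follows by comparing $Z$ with an independent uniform variable. By the definition of $\kappa$, we also have
$$|\mu_{i,m}-\mu'_{i,m}|\le(x-w_m)_+\quad\Longrightarrow\quad\mathrm{KL}(\nu_{i,m},\nu'_{i,m})\le\frac{\lambda_m}{2\kappa(x)}.\tag{5}$$

Call an algorithm *symmetrized* if it begins by relabelling the arms uniformly at random. Symmetrization preserves correctness and does not increase the supremum in Theorem 1. For a symmetrized algorithm, exchanging two arms of the model exchanges their roles in the law of the trajectory.

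We first show that such an algorithm cannot often recommend an arm while ignoring a similar one.

**Lemma 1 (Swap inequality).** *Let $x>0$. Suppose that two arms $g\ne i$ of a Gaussian model satisfy $|\mu_{g,m}-\mu_{i,m}|\le(x-w_m)_+$ for all $m$. Then every symmetrized algorithm that stops almost surely satisfies*
$$\kappa(x)\,\mathbb P(\hat I=g)\le12\,\mathbb E[c_i]+6\,\kappa(x)\,\mathbb P(\hat I=i).$$

*Proof.* Let $\bar c=\kappa(x)/2$. Let $\varsigma$ be the first time at which the algorithm either stops or is about to make a pull that takes the cost spent on $g$, or the cost spent on $i$, above $\bar c$.

For $a\in\{g,i\}$, set $Z_a=1$ if at time $\varsigma$ the algorithm recommends $a$ or is about to exceed $\bar c$ on $a$. Otherwise, let $Z_a$ be the cost spent on $a$ up to $\varsigma$, divided by $\bar c$. Put $\alpha=\mathbb EZ_g$ and $\alpha'=\mathbb EZ_i$.

In the model with $g$ and $i$ exchanged, $Z_g$ has expectation $\alpha'$. The cost spent on $a$ up to $\varsigma$ is at most $\bar cZ_a$. Since the KL divergence dominates the squared Hellinger distance, (4) and (5) give
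$$\big(\sqrt\alpha-\sqrt{\alpha'}\big)^2\le\mathrm{kl}(\alpha,\alpha')\le\frac{\bar c\,(\alpha+\alpha')}{2\kappa(x)}=\frac{\alpha+\alpha'}4.$$
If $\alpha>5\alpha'$, the left side exceeds $(1-5^{-1/2})^2\alpha>0.3\alpha$, while the right side is below $0.3\alpha$. Hence $\alpha\le5\alpha'$.

On the event $\{\hat I=g\}$ we have $Z_g+Z_i\ge1$, so $\mathbb P(\hat I=g)\le6\alpha'$. The claim follows from $Z_i\le c_i/\bar c+\mathbf 1\{\hat I=i\}$. ∎

**Proof of Theorem 1.** We may assume that the algorithm is symmetrized. Fix $(j_0,b)$ and let
$$T=\min\{S_{j_0}(b)/G,\ L\kappa(b-\Delta_{j_0}),\ LV_{j_0}(b)\}.$$
This number is finite, and we may assume that it is positive. We construct a Gaussian model $\nu$ with profile $\Delta$ on which $\mathbb E_\nu[c(\tau)]\ge T/6000$.

Let $j\le j_0$ be the smallest rank with $L\kappa(b-\Delta_j)\ge T/240$. Both $S_j(b)$ and $V_j(b)$ are nonincreasing in $j$, and $L>1$. Therefore
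$$S_j(b)\ge GT,\qquad LV_j(b)\ge T,\qquad\kappa(b-\Delta_k)\le T/240\ \text{ for all }k<j.\tag{6}$$
In particular, $\Delta_k<b$ for all $k<j$.

*Step 1: the model.* Put $\mu_i=-\Delta_i$, $\theta=-b$ and $\tilde\mu_i=\mu_i\wedge\theta$. For every integer $n\ge0$ with $2^n<j$, so that $n\le G-1$, define a block of *hidden arms* and its *decoys*:
$$E_n=\{g:\ 2^n\le g<2^{n+1},\ g<j\},\qquad D_n=\{j+2+2n+2Gl:\ l=0,1,\dots\}\cap[K].$$
The *witnesses* are $W=\{j,\ j+1,\ j+3,\ j+5,\dots\}\cap[K]$. All these sets are disjoint.

Let $\bar u_i=\mu_{2^n}$ for $i\in E_n\cup D_n$, and let $\bar u_i=+\infty$ for every other arm. Define
$$u_{i,m}=\bar u_i\wedge\big(\mu_i\vee(\tilde\mu_i+w_m)\big),\qquad\mu_{i,m}=u_{i,m}-\xi_m.\tag{7}$$
The bias constraint is equivalent to $\mu_i\le u_{i,m}\le\mu_i+w_m$. It holds because $\bar u_i\ge\mu_i\ge\tilde\mu_i$, and it gives $\mu_{i,M}=\mu_i$. Thus (7) defines a Gaussian model $\nu$ with profile $\Delta$.

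Suppose, for a contradiction, that $\mathbb E_\nu[c(\tau)]<T/6000$.

*Step 2: hidden arms are rarely recommended.* Fix a block $n$ and put $k=2^n$. For $i\ge j$, let $a_i=\kappa((\Delta_i\vee b)-\Delta_k)$.

Take $g\in E_n$ and $i\in D_n$. Since $\tilde\mu_g=\theta\ge\tilde\mu_i$, both $u_{g,m}$ and $u_{i,m}$ lie between $\mu_k\wedge(\tilde\mu_i+w_m)$ and $\mu_k$. Hence
$$|\mu_{g,m}-\mu_{i,m}|\le\big((\Delta_i\vee b)-\Delta_k-w_m\big)_+.$$
By (6), $a_i\le T/240$. Lemma 1 then gives
$$a_i\,\mathbb P_\nu(\hat I=g)\le12\,\mathbb E_\nu[c_i]+\frac T{40}\,\mathbb P_\nu(\hat I=i).\tag{8}$$

The sequence $(a_i)$ is nonincreasing, and $\sum_{i\ge j}a_i\ge kGT$ by (6). Since $2+2n\le2G$,
$$\sum_{i\in D_n}a_i\ \ge\ \frac1{2G}\sum_{i\ge j+2+2n}a_i\ \ge\ \frac1{2G}\Big(kGT-2G\cdot\frac T{240}\Big)\ \ge\ \frac{kT}4.$$
Sum (8) over $i\in D_n$, taking $g$ to be the most frequently recommended arm of $E_n$. As $|E_n|\le k$, we obtain
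$$\frac T4\,\mathbb P_\nu(\hat I\in E_n)\le12\sum_{i\in D_n}\mathbb E_\nu[c_i]+\frac T{40}\,\mathbb P_\nu(\hat I\in D_n).$$
The decoy sets are disjoint, so summing over the blocks yields
$$\mathbb P_\nu(\hat I<j)\le\frac{48\,\mathbb E_\nu[c(\tau)]}{T}+\frac1{10}<\frac15.$$

*Step 3: any other recommendation is expensive.* For $i\in W$, let $F_i=\{\hat I\ge j,\ \hat I\ne i\}$. At most one arm carries more than half of the probability of $\{\hat I\ge j\}$. Hence $\mathbb P_\nu(F_i)\ge2/5$ for all witnesses but at most one.

Fix such a witness $i$ and a number $\eta>0$. Define $\nu'$ by leaving the hidden arms unchanged and setting
$$u'_{i,m}=u_{i,m}\vee(\theta+\epsilon+\eta),\qquad u'_{h,m}=u_{h,m}\wedge(\theta+w_m)\quad\text{for }h\ge j,\ h\ne i.$$
The new means at fidelity $M$ are $\mu'_i=\mu_i\vee(\theta+\epsilon+\eta)$ and $\mu'_h=\tilde\mu_h$, and the bias constraints still hold. No arm $h\ge j$ other than $i$ is $\epsilon$-optimal in $\nu'$. Hence $\mathbb P_{\nu'}(F_i)\le\delta$.

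By (7), $u_{h,m}\le\mu_h\vee(\theta+w_m)$. Since $\bar u_i=\infty$, we also have $u_{i,m}\ge\tilde\mu_i+w_m$. Therefore
$$|u_{h,m}-u'_{h,m}|\le(b-\Delta_j-w_m)_+,\qquad|u_{i,m}-u'_{i,m}|\le\big(\epsilon+\eta+(\Delta_i-b)_+-w_m\big)_+.$$
Apply (4) and (5) to the event $F_i$. Since $L\ge1.89$,
$$\frac{\mathbb E_\nu[c(\tau)]}{2\kappa(b-\Delta_j)}+\frac{\mathbb E_\nu[c_i]}{2\kappa(\epsilon+\eta+(\Delta_i-b)_+)}\ \ge\ \mathrm{kl}(2/5,\delta)\ \ge\ 0.4L-0.674\ \ge\ \frac L{25}.$$
By the choice of $j$, the first term is at most $\frac T{6000}\cdot\frac{120L}T=\frac L{50}$. Letting $\eta\to0$ gives
$$\mathbb E_\nu[c_i]\ge\frac L{25}\,v_i,\qquad\text{where }v_i=\kappa\big(\epsilon+(\Delta_i-b)_+\big).$$

The sequence $(v_i)$ is nonincreasing. Its sum over $W$ with any one term removed is therefore at least $v_{j+1}+v_{j+3}+\dots\ge V_j(b)/2$. By (6),
$$\mathbb E_\nu[c(\tau)]\ge\frac{LV_j(b)}{50}\ge\frac T{50},$$
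a contradiction. Taking the supremum over $(j_0,b)$ proves the theorem. ∎

## C Upper Bound

We first collect the properties of probes and races. We then show that a sufficiently large epoch is likely to return.

Call a probe of arm $i$ at level $s$ and fidelity $m$ *accurate* if its average is within $\rho(s)/6$ of $\mu_{i,m}$.

**Lemma 2 (Probes).** *Consider a probe at level $s\ge\kappa(2)$ with parameter $\beta\ge1$.*

*(a) It costs at most $76\beta s$. Given the past, it is inaccurate with probability at most $2e^{-\beta}$.*

*(b) If it is accurate, then $\mu_i$ lies in its interval, at distance at least $\rho(s)/3$ from both ends.*

*(c) In line 4, $\ell\le\mu_a$ if the new probe is accurate. If the selected probe is also accurate, then $\ell$ is at least the lower end of the selected probe.*

*Proof.* We have $\rho(s)\le\omega(s)\le2$, so $\lambda_m\le4s$. The cost is thus at most $72\beta s+\lambda_m\le76\beta s$. The probability bound is the sub-Gaussian tail inequality.

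The half-length of the interval is $\xi_m+\rho(s)/2$, and an accurate average is within $\xi_m+\rho(s)/6$ of $\mu_i$. This gives (b) and the first part of (c). Two accurate averages for the same arm and level differ by at most $\rho(s)/3$, which gives the second part. ∎

In every race, unprobed arms lead first. Since $Ks_0\le t$ and $s_0<t$, each arm is probed at least once, so the value is finite. Each arm receives weight less than $2t$, and the total weight is less than $B+t$.

**Lemma 3 (Races).** *Suppose that all probes of $\mathrm{Race}(A,B,\beta)$ are accurate, and let $\zeta$ be its value. Then $\zeta\ge\max_{i\in A}\mu_i$.*

*Moreover, let $y\le\zeta$ and $\theta\le y-\omega(t)$, and suppose that no probe of the race has lower end at least $\theta$. Then the total weight is at least $B$, and each arm $i\in A$ receives weight at most*
$$s_0+4\kappa\big(y-(\mu_i\wedge\theta)\big).$$

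*Proof.* The first claim follows from Lemma 2(b).

For the second, every probe of arm $i$ has lower end strictly below $\mu_i\wedge\theta$. After a probe at level $s$, therefore,
$$U_i<(\mu_i\wedge\theta)+\omega(s).$$
Indices never increase, so the leader always has index at least $\zeta\ge y$. An arm probed at level $t$ has index below $\theta+\omega(t)\le y$ and cannot lead again. Hence the race ends by reaching weight $B$.

If arm $i$ is probed at level $2s$, it led after its probe at level $s$. Then $\omega(s)>y-(\mu_i\wedge\theta)$, which means $s<\kappa(y-(\mu_i\wedge\theta))$. An arm whose last level is $2s$ has weight less than $4s$. An arm probed only once has weight $s_0$. ∎

**Lemma 4 (Successful epoch).** *If $t\ge H(p,q)/q$, then, conditionally on the history before it, the epoch with scale $t$ returns an arm with probability at least $3/4$.*

*Proof.* Put $x=\omega(t)$ and $t'=qt/p\ge t$. With $z$ the value from line 1, let
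$$\theta=z-(\epsilon\vee x),\qquad b=\mu_1-\theta.$$
Call a probe *useful* if its lower end is at least $\theta$. Call arm $i$ *strong* if $\mu_i\ge\theta+x$. An accurate probe of a strong arm at level $t$ is useful.

Let $\mathcal A$ be the event that all probes of the epoch are accurate. An epoch makes at most $N$ probes, so $\mathbb P(\mathcal A^c)\le2Ne^{-\beta_0}=0.01$. Let $\mathcal B$ be the event that $\mathcal A$ holds and no probe of lines 1–3 is useful. Because of line 3, no nominee of lines 1–2 is strong on $\mathcal B$.

*Step 1: $\mathbb P(\mathcal B)\le0.1$.* Condition on the probes of line 1, but not on its nominee. This fixes $z$, $\theta$ and $b$. We may assume that these probes are accurate, that none is useful, and that some arm is not strong. Otherwise $\mathcal B$ cannot occur.

Let $j$ be the first arm that is not strong. Then $b-\Delta_j<x$, so $\kappa(b-\Delta_j)>t$. Since $H(p,q)\le qt$, definition (2) leaves two cases.

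*Case $V_j(b)\le t$.* Apply Lemma 3 to line 1 with $y=z$. We have
$$z-(\mu_i\wedge\theta)\ge\epsilon+(\Delta_i-b)_+.$$
Bounding the weight of arm $j$ by $2t$, the arms $i\ge j$ receive total weight at most $2t+Ks_0+4V_j(b)\le7t$. The race has total weight at least $500t$. Its nominee therefore fails to be strong with probability at most $7/500$.

*Case $S_j(b)\le t'$.* Let $k<j$ attain the minimum in $S_j(b)$. Choose $h\in\{0,\dots,G-1\}$ with
$$\min\{1,3/k\}\le2^{-h}\le6/k.$$
The set $A_h$ is independent of line 1, and it misses $[k]$ with probability at most $e^{-3}<0.05$.

Suppose that $A_h$ meets $[k]$, that the probes of its race are accurate, and that none is useful. The value of this race is then at least $\mu_k\ge\theta+x$. By Lemma 3 with $y=\mu_k$, its total weight is at least $500t'$, and the arms that are not strong receive weight at most
$$Y=\sum_{i\in A_h,\ i\ge j}\Big(s_0+4\kappa\big((\Delta_i\vee b)-\Delta_k\big)\Big).$$
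Averaging over $A_h$ gives $\mathbb EY\le t+24S_j(b)\le25t'$. So the probability that these suppositions hold and the nominee is not strong is at most $\mathbb EY/(500t')\le0.05$.

In both cases, the conditional probability of $\mathcal B$ is at most $0.1$.

*Step 2: the epoch returns on $\mathcal A\setminus\mathcal B$.* On this event, Lemma 2(c) gives $\theta\le\ell\le\mu_a$. If $x\le\epsilon$, then $\ell+\epsilon\ge z$ and line 6 returns.

Suppose instead that $x>\epsilon$. For every $b'<x$ we have $S_1(b')=\infty$ and $\kappa(b')>t$, so (2) gives $V_1(b')\le t$. By continuity, $V_1(x)\le t$. Each term of $V_1(x)$ is then at most $t=\kappa(x)$, which forces
$$\Delta_i\ge2x-\epsilon>x\qquad\text{for all }i\ge2.$$
Since $\mu_a\ge\ell\ge z-x\ge\mu_1-x$, it follows that $a=1$.

Put $y=\mu_1-x+\epsilon$, so that $y\le\ell+\epsilon$. Every arm $i\ge2$ has $\mu_i\le y-x$. By Lemma 2(b), no probe of line 5 has lower end at least $y-x$. If $z'\ge y$, then Lemma 3 with threshold $y-x$ would give
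$$500t\le Ks_0+4\sum_{i\ge2}\kappa(\Delta_i-x+\epsilon)\le t+4V_1(x)\le5t,$$
which is impossible. Hence $z'<y\le\ell+\epsilon$, and line 6 returns.

The epoch therefore returns with probability at least $0.89$. ∎

**Proof of Theorem 2.**

*Correctness.* The algorithm always stops, and it makes at most $(R+1)N$ probes with parameter $\beta_1$. By Lemma 2(a), they are all accurate with probability at least $1-\delta$. On this event, every epoch has
$$\mu_a\ge\ell,\qquad z\ge\mu_1,\qquad z'\ge\max_{i\ne a}\mu_i.$$
An arm returned in line 6 is therefore $\epsilon$-optimal. In the final step, every interval has length $\epsilon$ and contains the corresponding mean. The arm with the largest upper end is then $\epsilon$-optimal as well.

*Cost of one epoch.* Recall that $\beta_1\le q$ and $G\beta_0=p\le q$. By Lemma 2(a):

- lines 1, 4 and 5 cost $O(\beta_1t)$;
- line 2 costs $O(G\beta_0\cdot qt/p)$;
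- line 3 costs $O(G\beta_0t)$.

Epoch $r$ thus costs $O(qt_r)$ on every trajectory. The final step costs at most $76\beta_1K\kappa(\epsilon)=O(qt_R)$, so we count it as epoch $R$.

*Total cost.* Let $r^*$ be the smallest integer $r\ge0$ with $t_r\ge H(p,q)/q$. By Lemma 4, an epoch $r>r^*$ is reached with probability at most $4^{-(r-r^*)}$. The scales double, so
$$\mathbb E[c(\tau)]=O(qt_{r^*}),\qquad t_{r^*}\le\max\{t_0,\ 2H(p,q)/q\}.$$
It remains to bound $t_0$. Take $(j,b)=(1,0)$ in (2) and use $\epsilon+\Delta_i\le2$. This gives
$$H(p,q)/q\ge V_1(0)\ge(K-1)\kappa(2)\ge t_0/4.$$
Hence $\mathbb E[c(\tau)]=O(H(p,q))$. The stated order of $q$ follows from $\kappa(\epsilon)\le\lambda_M/\epsilon^2$ and $\kappa(2)\ge\lambda_1/4$. ∎

## D Proofs for Section 5

### D.1 Proof of Proposition 1

Write $\Sigma=\sum_{i=1}^K\kappa(\Delta_i\vee\epsilon)$ and consider a pair $(j,b)$.

- If $b\le\epsilon$, then $\epsilon+(\Delta_i-b)_+\ge\Delta_i\vee\epsilon$, so $V_j(b)\le\Sigma$.
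- If $b>\epsilon$ and $j\ge2$, the choice $k=1$ gives $S_j(b)\le\Sigma$.
- If $b>\epsilon$ and $j=1$, then $\kappa(b-\Delta_1)\le\kappa(\epsilon)\le\Sigma$.

Since $p\le q$, we get $H(p,q)\le q\Sigma$. Part (i) follows from Theorem 2.

For part (ii), take $(j,b)=(2,d)$. Then $S_2(d)=(K-1)\kappa(d)$, $\kappa(b-\Delta_2)=\infty$ and $V_2(d)=(K-2)\kappa(\epsilon)$. Theorem 1 and $L>1$ give the claim. ∎

### D.2 Proof of Theorem 3

In this family $w_1=1$. The resolution cost therefore satisfies
$$\kappa(x)\ge1\ \ (x\le1),\qquad\kappa(x)\le x^{-2}\ \ (x>0),\qquad\kappa(x)\le\frac1{K(x-1)^2}\ \ (x>1).$$
By Theorems 1 and 2, $\mathrm{OPT}(\Delta,\delta)=\widetilde\Theta(H(1,L))$. It suffices to compare $H(1,L)$ with
$$Q=\max\big\{K^{1-\epsilon/2}\sqrt L,\ K^{1-\epsilon}L\big\}.$$

*Lower estimate.* Take $j=\lceil K^{\epsilon/2}/\sqrt L\rceil$ and $b=\Delta_j$, so that $\kappa(b-\Delta_j)=\infty$. For large $K$, we have $j\le\min\{K^\epsilon,K/2\}$ and $K^{1-\epsilon}\ge4$.

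Every arm with $j<i\le jK^{1-\epsilon}$ has $\epsilon+\Delta_i-b\le1$. Hence
$$LV_j(b)\ge L\,(jK^{1-\epsilon}-j-1)\ge\tfrac12LjK^{1-\epsilon}\ge Q/2.$$
If $j=1$, then $S_j(b)=\infty$. If $j\ge2$, then $\sqrt L<K^{\epsilon/2}$, so $Q=K^{1-\epsilon/2}\sqrt L$ and $j\le2K^{\epsilon/2}/\sqrt L$. Every summand in $S_j(b)$ is at least $1$, which gives
$$S_j(b)\ge\frac K{2j}\ge Q/4.$$
In both cases, $H(1,L)\ge Q/4$.

*Upper estimate.* Let $\eta=1/\log K$ and fix $(j,b)$. If $b-\Delta_j\ge\eta$, then $L\kappa(b-\Delta_j)\le L\log^2K=O(Q)$.

Suppose instead that $b<\Delta_j+\eta$. An arm with $i\ge e^2jK^{1-\epsilon}$ has $\epsilon+\Delta_i-b\ge1+\eta$, so it contributes at most $1/(K\eta^2)$ to $V_j(b)$. Every other arm contributes at most $\epsilon^{-2}$. Thus
$$V_j(b)\le\log^2K+e^2\epsilon^{-2}jK^{1-\epsilon}=O(jK^{1-\epsilon}).$$
For $j=1$, this gives $LV_j(b)=O(Q)$. For $j\ge2$, choose $k=\lfloor j/2\rfloor\ge j/3$. Then $\Delta_i-\Delta_k\ge\eta\log2$ for all $i\ge j$, so $S_j(b)=O(K\log^2K/j)$. Therefore
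$$\min\{S_j(b),\,LV_j(b)\}\le\sqrt{S_j(b)\,L\,V_j(b)}=O\big(K^{1-\epsilon/2}\sqrt L\,\log K\big).$$
Hence $H(1,L)=O(Q\log K)$, and the theorem follows. ∎
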